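\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{Recovering Heavy-Tailed and Generic Distributions from Directional Quantiles at a Single Level}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The directional multivariate Value at Risk is built on a quantile surface, formed by the vertices of the orthants that have a given orientation and probability $\alpha$. We ask how much of the distribution is retained when the level $\alpha$ is fixed and all orientations are available. Let $\X$ and $\Y$ be random vectors in $\R^n$ with positive continuous densities satisfying a mild integrability condition. Suppose that $n\ge4$ and $\X$ is heavy-tailed in all directions, or that $n\ge5$ and $\X$ satisfies a non-degeneracy condition, which holds generically among light and heavy tails alike. We prove that if $\X$ and $\Y$ have the same surfaces at one level $\alpha\in[2^{-n},1/2]$, then they have the same distribution. Both endpoints are sharp. At any other level, the two laws still coincide on every half-space of probability at most $\min\{2^{n-1}\alpha,1-\alpha\}$, so the far tail of every linear portfolio is determined. For $n\ge3$, the same conclusions hold for any two absolutely continuous laws with full support that agree outside a bounded set. This last statement is false in the plane.
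\end{abstract}

\section{Introduction}

A standard objection to Value at Risk (\textit{VaR}) is that a quantile at one level says nothing about the size of the losses beyond it. For a vector of risks, Embrechts and Puccetti \cite{EP} replaced the quantile by a level surface of the distribution or survival function, and Cousin and Di Bernardino \cite{CD} summarized this surface by a point. Building on the oriented orthants of \cite{LLPR}, Torres, Lillo and Laniado \cite{TLL} allowed the orthant to rotate and defined a directional multivariate \textit{VaR}. The underlying directional quantiles have since been applied to environmental data \cite{TDLL} and extrapolated to extreme levels under regular variation \cite{TBLL}.

A basic question about any multivariate quantile is whether it determines the distribution. The answer is positive for quantiles of projections \cite{KM}, by the Cram\'er--Wold theorem \cite{CW}, and under moment conditions a small set of directions suffices \cite{CFR}. It is also positive for geometric quantiles \cite{Kol}, and it is negative for halfspace depth \cite{Nagy}. These positive results use all levels. They cannot hold at one level: for a spherical law, each of these objects at a given level is described by a single number.

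In this paper we show that the directional quantiles of \cite{TLL} behave differently. We fix one level $\alpha$ and consider the quantile surfaces in all orientations. Among laws with a regular positive density, these surfaces determine every law that is heavy-tailed in all directions if $n\ge4$, and every non-degenerate law if $n\ge5$, provided that
\[
2^{-n}\le\alpha\le\tfrac12 .
\]
In both classes the statement fails at every other level. The first class contains all multivariate Student laws. The second is generic in the sense of Baire, and for $n\ge6$ it contains every normal law whose covariance matrix has distinct eigenvalues. For seven or more risks in either class, the surfaces at the $1\%$ level thus determine the marginals, the copula and the quantiles at all other levels. At levels outside the above range, they still determine the tail of every linear portfolio.

The closest statement that we know is Marinacci's theorem \cite{Mar}, by which an atomless probability is determined by the collection of \emph{all} events of one fixed probability in $(0,1)$. Arbitrary events can be cut and reassembled, whereas orthants form a finite-dimensional family, so a geometric argument is needed. We first compare the integrals of two densities over the faces of the orthants of probability $\alpha$, and deduce that the densities are proportional outside a ball. We then extend the proportionality inwards. Two classical ideas are borrowed along the way: Dupin's computation for hyperplanes that cut off a constant mass (see \cite{NSW}), and the support theorems for the Radon transform \cite{Hel,Str,BQ}. The versions we need are proved here.

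Section 2 fixes the notation, and Section 3 states the identification theorems. Section 4 draws the consequences for the univariate \textit{VaR} of portfolios. In Section 5 we verify the hypotheses for several families of distributions, and in Section 6 we show that the range of levels is sharp. Section 7 lists what remains open. The proofs are collected in the Appendix.

\section{Preliminaries}

Throughout, $n\ge2$ and $0<\alpha<1$. The random vectors $\X$ and $\Y$ have absolutely continuous laws $P$ and $Q$, each with support $\R^n$. We write $|\cdot|$ for the Euclidean norm and $\mathbf e=n^{-1/2}(1,\dots,1)'$.

\begin{Definition}[\cite{TLL}]
Let $R$ be an orthogonal matrix. The oriented orthant with vertex $x$ and the directional quantile at level $\alpha$ are
\[
\mathfrak C_x^R=\{z\in\R^n:R(z-x)\ge0\},\qquad
\mathcal Q_{\X}(\alpha,R)=\partial\{x\in\R^n:P(\mathfrak C_x^R)\le\alpha\}.
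\]
Their direction is $\mathbf u=R'\mathbf e$.
\end{Definition}

For $n\ge3$ the direction does not determine the orthant, which can still turn about its axis. One may select one matrix for each direction, as in \cite{TBLL}. Here we keep all of them. The directional \textit{VaR} is the point where $\mathcal Q_{\X}(\alpha,R)$ meets the line with direction $\mathbf u$ through a reference point, taken in \cite{TLL} to be the mean. Knowing the surface amounts to knowing this \textit{VaR} for every reference point.

\begin{Definition}
$\X$ and $\Y$ are \emph{$\alpha$-equivalent} if $\mathcal Q_{\X}(\alpha,R)=\mathcal Q_{\Y}(\alpha,R)$ for every orthogonal matrix $R$.
\end{Definition}

It will be convenient to drop some of the constraints that define an orthant.

\begin{Definition}
Let $1\le k\le n$, let $V=(v_1,\dots,v_k)$ be an orthonormal frame and let $t\in\R^k$. The \emph{$k$-wedge} with normals $V$ and thresholds $t$ is
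\[
W=W(V,t)=\{x\in\R^n:\ip{v_i}{x}\ge t_i,\ i=1,\dots,k\}.
\]
Its \emph{facets} are $W_i=\{x\in W:\ip{v_i}{x}=t_i\}$, and its \emph{ridges} are $W_{ij}=W_i\cap W_j$ for $i\ne j$. We call $W$ a \emph{level wedge} if $P(W)=\alpha$.
\end{Definition}

Thus $1$-wedges are closed half-spaces and $n$-wedges are orthants. Convergence of wedges means convergence of the normals and thresholds.

\begin{Lemma}\label{lem:equiv}
The following are equivalent:
\begin{enumerate}[(a)]
\item $\X$ and $\Y$ are $\alpha$-equivalent;
\item $Q(C)=\alpha$ for every orthant $C$ with $P(C)=\alpha$;
\item $Q(W)=\alpha$ for every level wedge $W$.
\end{enumerate}
\end{Lemma}

Integrals over an affine subspace, or over a facet or ridge, are taken with respect to the Lebesgue measure of the corresponding dimension.

\begin{Definition}\label{def:regular}
$\X$ is \emph{regular} if it has a continuous and strictly positive density $p$ such that $E\mapsto\int_E(1+|x|)p(x)$ is finite and continuous on the affine subspaces of codimension one, and on those of codimension two.
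\end{Definition}

By dominated convergence, a continuous positive density is regular if $p(x)\le M(1+|x|)^{-n-\delta}$ for some $M,\delta>0$. The mean need not exist.

\section{Identification from a single level}

Our main result holds under either of two hypotheses on $\X$. The first concerns the tails.

\begin{Definition}\label{def:heavy}
$\X$ is \emph{heavy-tailed in all directions} if, for every non-empty open cone $\Gamma$ with apex at the origin,
\[
\liminf_{T\to\infty}\frac{\PP[\X\in\Gamma,\ |\X|>2T]}{\PP[|\X|>T]}>0 .
\]
\end{Definition}

The second excludes an excess of symmetry. For a wedge $W(V,t)$, let $\pi$ be the orthogonal projection onto $V^\perp$. If $\X$ is regular, the projected barycentres of the facets are
\begin{equation}\label{eq:bary}
m_i=\frac{\int_{W_i}\pi(x)p(x)}{\int_{W_i}p(x)}\in V^\perp .
\end{equation}

\begin{Definition}\label{def:nondeg}
A regular $\X$ is \emph{non-degenerate at level $\alpha$} if $m_1,m_2,m_3$ are affinely independent for a dense subset of the level $3$-wedges.
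\end{Definition}

Put
\begin{equation}\label{eq:gamma}
\gamma=\min\{2^{n-1}\alpha,\ 1-\alpha\},
\end{equation}
and observe that $\gamma\ge1/2$ exactly when $2^{-n}\le\alpha\le1/2$. We say that $P$ and $Q$ \emph{coincide on} a set if their restrictions to that set are equal.

\begin{Theorem}\label{thm:main}
Let $\X$ and $\Y$ be regular and $\alpha$-equivalent. Assume one of the following:
\begin{enumerate}[(i)]
\item $n\ge4$ and $\X$ is heavy-tailed in all directions;
\item $n\ge5$ and $\X$ is non-degenerate at level $\alpha$.
\end{enumerate}
Then $P$ and $Q$ coincide on every half-space $H$ with $P(H)\le\gamma$. In particular, $P=Q$ if $2^{-n}\le\alpha\le1/2$.
\end{Theorem}

Note that $\Y$ is not assumed to be heavy-tailed or non-degenerate. The proof reduces Theorem \ref{thm:main} to the next result, which needs neither regularity nor hypotheses (i) and (ii).

\begin{Theorem}\label{thm:compact}
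Let $n\ge3$ and let $\X$ and $\Y$ be $\alpha$-equivalent. Suppose that $Q-cP$ has compact support for some $c\in\R$. Then $c=1$, and $P$ and $Q$ coincide on every half-space $H$ with $P(H)\le\gamma$. In particular, $P=Q$ if $2^{-n}\le\alpha\le1/2$.
\end{Theorem}

\section{Consequences for the univariate \textit{VaR} of portfolios}

In \cite{TLL}, the directional quantile at level $\alpha$ gives a bound for the \textit{VaR} of a portfolio $\mathbf w'\X$ at the same level. When all orientations are used, that \textit{VaR} is determined, and so are the more extreme ones. Let $VaR_{1-\beta}$ denote the $(1-\beta)$-quantile. Applying the theorems to the half-spaces $\{x:\mathbf w'x\ge t\}$ gives the following.

\begin{Corollary}
Under the hypotheses of Theorem \ref{thm:main} or Theorem \ref{thm:compact},
\[
VaR_{1-\beta}(\mathbf w'\X)=VaR_{1-\beta}(\mathbf w'\Y)\qquad\text{for all }\mathbf w\ne0\text{ and }0<\beta\le\gamma .
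\]
The expected shortfalls at these levels are therefore equal as well.
\end{Corollary}

Under the standing assumptions of Section 2 alone, the equality still holds on a grid of levels.

\begin{Proposition}\label{prop:grid}
Let $\X$ and $\Y$ be $\alpha$-equivalent and let $\mathbf w\neq0$. Then $VaR_{1-m\alpha}(\mathbf w'\X)=VaR_{1-m\alpha}(\mathbf w'\Y)$ for every integer $1\le m\le2^{n-1}$ with $m\alpha<1$. If $\alpha\ge2^{-n}$, the distribution functions of $\mathbf w'\X$ and $\mathbf w'\Y$ differ by at most $\alpha$.
\end{Proposition}

\section{Some families of distributions}

Suppose that $\X$ is regularly varying with index $\beta>0$ and spectral measure $\sigma$. This means that, for each $s>0$,
\[
\frac{\PP[|\X|>sT,\ \X/|\X|\in\cdot\,]}{\PP[|\X|>T]}\longrightarrow s^{-\beta}\sigma(\cdot)
\]
weakly as $T\to\infty$. If the support of $\sigma$ is the whole sphere, the portmanteau theorem shows that $\X$ is heavy-tailed in all directions. In particular, Theorem \ref{thm:main}(i) applies to every non-singular Student law in dimension $n\ge4$.

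For a spherical law all the points \eqref{eq:bary} are zero, so such a law is degenerate. In dimension six or more, most elliptical laws are not.

\begin{Proposition}\label{prop:elliptical}
Let $n\ge6$ and let $\X$ have a regular density of the form $\varphi((x-\mu)'\Sigma^{-1}(x-\mu))$, with $\Sigma$ positive definite. If every eigenvalue of $\Sigma$ has multiplicity at most $n-3$, then $\X$ is non-degenerate at every level.
\end{Proposition}

Non-degeneracy is also typical among the densities with any prescribed regular tail. Let $C_b(\R^n)$ be the space of bounded continuous functions with the supremum norm.

\begin{Proposition}\label{prop:generic}
Let $n\ge5$, fix $\alpha$, and let $p_0$ be a regular density. For $h\in C_b(\R^n)$, the density $p^h=e^hp_0/\int e^hp_0$ is regular. It is non-degenerate at level $\alpha$ for all $h$ in a dense $G_\delta$ subset of $C_b(\R^n)$.
\end{Proposition}

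\section{Sharpness}

The interval $[2^{-n},1/2]$ cannot be enlarged.

\begin{Proposition}\label{prop:sharp}
Let $\alpha\notin[2^{-n},1/2]$ and let $P_0$ be a regular spherical law. Every regular law $P$ close enough to $P_0$ in total variation is $\alpha$-equivalent to infinitely many regular laws that coincide with $P$ outside a ball.
\end{Proposition}

This covers spherical Student laws and, by Proposition \ref{prop:generic}, some non-degenerate laws. The range of levels is therefore sharp in both cases of Theorem \ref{thm:main} and in Theorem \ref{thm:compact}. The condition $n\ge3$ in the latter theorem is also needed.

\begin{Proposition}\label{prop:plane}
For $n=2$, the standard normal law is $\frac12$-equivalent to a different regular law that coincides with it outside a disc.
\end{Proposition}

\section{Conclusions}

Rotating the orthant can supply all the information that is usually obtained by varying the level. Among regular laws, one level identifies every law that is heavy-tailed in all directions ($n\ge4$), and every non-degenerate law ($n\ge5$), exactly when $2^{-n}\le\alpha\le1/2$.

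We do not know whether Theorem \ref{thm:main} holds for all regular laws when $n\ge3$. For the standard normal law, for instance, we have only Theorem \ref{thm:compact} and Proposition \ref{prop:grid}. We have not treated laws with bounded support, or data restricted to one matrix for each direction. Finally, our results concern exact identification. The stability of the recovery, which would be needed for estimation, is left for future work.

\appendix
\setcounter{section}{1}
\setcounter{Theorem}{0}
\setcounter{equation}{0}
\section*{Appendix}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:equiv}}]
The boundary of a wedge is a null set, so $P(W(V,t))$ is continuous in $(V,t)$. It is strictly decreasing in each $t_i$ because $P$ has full support. Along any line with direction $R'\mathbf e$, the function $x\mapsto P(\mathfrak C_x^R)$ decreases strictly from $1$ to $0$. Hence $\mathcal Q_{\X}(\alpha,R)=\{x:P(\mathfrak C_x^R)=\alpha\}$, and this set meets each such line exactly once. The same holds for $\Y$. An inclusion between the two surfaces thus forces equality, and (a) is equivalent to (b).

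It also follows from (a) that $P(C)>\alpha$ if and only if $Q(C)>\alpha$, for every orthant $C$. This equivalence extends to wedges, which are increasing unions of orthants. If $P(W)=\alpha$, then $Q(W)\le\alpha$, while $Q(W')>\alpha$ for every $W'$ obtained by lowering $t_1$. By continuity $Q(W)=\alpha$. So (a) implies (c), and (c) contains (b).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:compact}}]
Let $\nu=Q-cP$, let $S$ be its support, and put $\kappa=(1-c)\alpha$. By Lemma \ref{lem:equiv},
\begin{equation}\label{eq:kappa}
\nu(W)=\kappa\qquad\text{for every level wedge }W.
\end{equation}
We claim that $S$ misses every closed half-space of $P$-probability less than $\gamma$. Suppose instead that $S$ meets such a half-space $H_0$, with inner unit normal $w_0$.

\emph{Step 1: an exposed point.} Let $z_r$ be a point of $S$ farthest from $-rw_0$. Let $H_r$ be the closed half-space that touches, from outside and at $z_r$, the ball with centre $-rw_0$ passing through $z_r$. Then $H_r\cap S=\{z_r\}$. As $r\to\infty$, $H_r$ converges to
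\[
\{x:\ip{w_0}{x}\ge\max_{z\in S}\ip{w_0}{z}\}\subset H_0 .
\]
Fix a large $r$ and move the origin to $z_r$. We obtain a half-space $H=\{x:\ip{v}{x}\ge0\}$, with $|v|=1$, such that
\[
H\cap S=\{0\},\qquad P(H)<\gamma .
\]
Below, $g$ denotes a rigid motion. By compactness, any given neighbourhood of $0$ contains $H\cap g^{-1}S$ for all $g$ near the identity. Consequently, for each $\varepsilon>0$ and all $g$ near the identity,
\begin{equation}\label{eq:local}
\nu(gD)=\nu(gH)\quad\text{for all Borel sets }D\subset H\text{ that agree a.e.\ with }H\text{ on }\{|x|<\varepsilon\}.
\end{equation}

\emph{Step 2: $\nu(gH)=0$ for all $g$ near the identity.} There are two cases.

\emph{Case 1: $P(H)>\alpha$.} Complete $v$ to an orthonormal basis $v,v_2,\dots,v_n$. The half-space $H$ splits into $2^{n-1}$ orthants with vertex $0$. Since $P(H)<2^{n-1}\alpha$, one of them has probability less than $\alpha$. After changing signs, we may assume that it is $C_0$, where
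\[
C_s=\{x\in H:\ip{v_i}{x}\ge-s,\ i=2,\dots,n\}.
\]
Choose $0<s_0<s_1$ with $P(C_{s_0})<\alpha<P(C_{s_1})$. For each $g$ near the identity there is $s\in(s_0,s_1)$ with $P(gC_s)=\alpha$. By \eqref{eq:kappa} and \eqref{eq:local}, $\nu(gH)=\nu(gC_s)=\kappa$. A small translation along $v$ makes $gH$ disjoint from $S$, so $\kappa=0$.

\emph{Case 2: $P(H)\le\alpha$.} Since $P(H)<1-\alpha$, we have $P(H^c)>\alpha$. As $n\ge3$, we can choose orthonormal vectors $v,w,w_*$. Put $L_s=\{x:\ip{w_*}{x}\ge-s\}$, and fix $s$ so large that $S$ lies in the interior of $L_{s-1}$ and $P(H^c\cap L_s)>\alpha$.

Consider the following path of $2$-wedges. It first runs through
\[
A_r=\{x:\ip{v}{x}\le0,\ \ip{w}{x}\ge-r\}
\]
as $r$ decreases from $\infty$ to $0$. It then turns $A_0$ by half a revolution in the plane of $v$ and $w$, and ends inside $H$. The probability of the intersection with $L_s$ starts above $\alpha$ and ends below $\alpha$. Some $W$ on the path therefore satisfies $P(W\cap L_s)=\alpha$, and then
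\[
P(W\cap L_{s-1})<\alpha<P(W\cap L_{s+1}).
\]
For each $g$ near the identity there is $s'\in(s-1,s+1)$ such that $g(W\cap L_{s'})$ is a level wedge and $S\subset gL_{s'}$. Hence
\begin{equation}\label{eq:open}
\nu(gW)=\kappa\qquad\text{for all $g$ near the identity.}
\end{equation}

If $W=A_r$ with $r>0$, take $D=(W+\varepsilon v)\setminus W$ for a small fixed $\varepsilon>0$. Then $\nu(gD)=0$ for $g$ near the identity by \eqref{eq:open}, and \eqref{eq:local} gives $\nu(gH)=0$.

Otherwise the ridge of $W$ contains $0$. Let $v_1,v_2$ be the normals of $W$. For a small fixed $\varepsilon>0$ and $g$ near the identity, \eqref{eq:open} gives $\nu(g(W+y_1v_1+y_2v_2))=\kappa$ whenever $|y_1|,|y_2|\le\varepsilon$. By inclusion--exclusion, the image of the measure $\nu(g\,\cdot)$ under $x\mapsto(\ip{v_1}{x},\ip{v_2}{x})$ vanishes on the square $(-\varepsilon,\varepsilon)^2$. Since $v$ lies in the span of $v_1,v_2$, the set
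\[
D=\{x\in H:|\ip{v_1}{x}|<\varepsilon,\ |\ip{v_2}{x}|<\varepsilon\}
\]
is the preimage of a subset of that square. So $\nu(gD)=0$, and \eqref{eq:local} again gives $\nu(gH)=0$.

\emph{Step 3: $\nu$ vanishes near $0$.} This is the local support theorem for the Radon transform \cite{Str,BQ}, and we include the moment argument. By Step 2 there is $\delta>0$ such that
\[
\nu\{x:\ip{\xi}{x}\ge t\}=0\qquad\text{whenever }|\xi-v|<\delta\text{ and }t>-\delta .
\]
Indeed, for small $\delta$ each of these half-spaces is either close to $H$ or disjoint from $S$. Therefore $\int\phi(\ip{\xi}{x})\,d\nu=0$ for every smooth $\phi$ that vanishes on $(-\infty,-\delta]$. Differentiating at $\xi=v$ gives
\[
\int x^{J}\phi^{(|J|)}(\ip{v}{x})\,d\nu=0
\]
for every multi-index $J$. Fix a smooth $\psi$ that vanishes on $(-\infty,-\delta]$ and is positive elsewhere. For each $j\ge0$, it is the $j$-th derivative of an admissible $\phi$. The compactly supported measure $\psi(\ip{v}{x})\,d\nu$ thus annihilates all polynomials, so it is zero. This contradicts $0\in S$ and proves the claim.

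\emph{Step 4: conclusion.} The interior of a half-space of probability $\gamma$ is an increasing union of half-spaces of smaller probability. So $\nu$ vanishes on every half-space of probability at most $\gamma$. If $P(H)=\alpha$, then $\nu(H)=(1-c)\alpha$ and $\nu(H^c)=(1-c)(1-\alpha)$. One of these is zero, because $\min\{\alpha,1-\alpha\}\le\gamma$. Hence $c=1$. If $\gamma\ge1/2$, two complementary half-spaces of probability $1/2$ cover $\R^n$, and $P=Q$.
\end{proof}

\medskip
We now prepare the proof of Theorem \ref{thm:main}. Until its end, $n\ge3$, and $\X$ and $\Y$ are regular and $\alpha$-equivalent, with densities $p$ and $q$. Fix $\rho>0$ such that
\begin{equation}\label{eq:rho}
\PP[|\X|<\rho]>\max\{\alpha,1-\alpha\}.
\end{equation}
For a wedge $W$ we write $p_i=\int_{W_i}p$ and $p_{ij}=\int_{W_{ij}}p$, and likewise for $q$. Three elementary facts will be used repeatedly.

\emph{Continuity.} Let $E$ have codimension one or two, and let the rigid motion $g$ tend to the identity. By Definition \ref{def:regular} and Scheff\'e's lemma, $(1+|gx|)p(gx)\to(1+|x|)p(x)$ in $L^1(E)$. Therefore
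\begin{equation}\label{eq:scheffe}
(\phi p)\circ g\to\phi p\quad\text{in }L^1(E)\qquad\text{for every continuous }\phi=O(1+|x|).
\end{equation}
The integrals of $p$ and $xp$ over a facet or a ridge thus depend continuously on the wedge. This remains true when thresholds not involved in that facet or ridge tend to $-\infty$, the corresponding constraints being dropped in the limit. The same holds for $q$.

\emph{Differentiability.} Fix the frame and write $\partial_i=\partial/\partial t_i$. By Fubini's theorem and continuity, $P(W)$ is $C^1$ in $t$, with $\partial_iP(W)=-p_i<0$. For affine $\phi$ and fixed $t_i$, the integral $\int_{W_i}\phi p$ is $C^1$ in the remaining thresholds, with $\partial_j\int_{W_i}\phi p=-\int_{W_{ij}}\phi p$. Again the same holds for $q$.

\emph{Restoring the level.} Suppose that a level wedge is slightly perturbed, or that orthogonal constraints with very negative thresholds are added. By continuity and strict monotonicity, a small change of any one of the original thresholds restores the probability $\alpha$. In particular, a level $k$-wedge with $k<n$ is a limit of level wedges with any prescribed larger frame.

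For a fixed frame, $Q(W)$ is constant on the $C^1$ hypersurface $\{t:P(W)=\alpha\}$, by Lemma \ref{lem:equiv}. The gradients of $P(W)$ and $Q(W)$ are therefore parallel there. So for every level wedge the ratio
\begin{equation}\label{eq:c}
c=c(W)=q_i/p_i
\end{equation}
does not depend on $i$. It is continuous in $W$, also when constraints are dropped in the limit. For $i\ne j$ define the symmetric quantities
\[
a_{ij}=\frac{1}{p_ip_j}\int_{W_{ij}}(q-cp)\in\R,\qquad
b_{ij}=\frac{1}{p_ip_j}\int_{W_{ij}}\pi(x)(q-cp)\in V^\perp .
\]
The vector field $D_{jl}=p_l^{-1}\partial_l-p_j^{-1}\partial_j$ is tangent to the curve of level wedges along which only $t_j$ and $t_l$ vary.

\begin{Lemma}\label{lem:identities}
Let $W$ be a level $k$-wedge and let $i,j,l$ denote distinct indices.
\begin{enumerate}[(a)]
\item $D_{jl}c=a_{ij}-a_{il}$.
\item $b_{ij}-b_{il}=(a_{ij}-a_{il})\,m_i$.
\item Let $f$ be a linear combination of $p$ and $q$ whose integral vanishes on every facet of every level $k$-wedge. Then $(m_i-m_j)\int_{W_{ij}}f=0$.
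\end{enumerate}
\end{Lemma}

\begin{proof}
Along the curve in question $t_i$ is fixed. Differentiating \eqref{eq:c} gives
\[
D_{jl}c=\frac1{p_i}\left(\frac{q_{ij}-cp_{ij}}{p_j}-\frac{q_{il}-cp_{il}}{p_l}\right),
\]
which is (a).

For (b) and (c) we tilt one facet, as in Dupin's theorem. Let $w\in V^\perp$ and replace the $i$-th constraint by
\[
\ip{v_i}{x}\ge t_i+s+\theta\ip{w}{x}.
\]
The new set is still a wedge, because $v_i-\theta w$ is orthogonal to the other normals. Integrating first along $v_i$, we see that its $P$-probability is $C^1$ in $(s,\theta)$. The partial derivatives at $(0,0)$ are $-p_i$ and $-\int_{W_i}\ip{w}{x}p$. The level is thus preserved along a curve $s(\theta)$ with $s'(0)=-\ip{w}{m_i}$. The same computation shows that, along this curve and at $\theta=0$,
\begin{equation}\label{eq:tilt}
\frac{d}{d\theta}Q(W)=-\int_{W_i}\ip{w}{x-m_i}\,q,\qquad
\frac{d}{d\theta}\int_{W_j}f=-\int_{W_{ij}}\ip{w}{x-m_i}\,f .
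\end{equation}
The first derivative vanishes for all $w\in V^\perp$. Hence, for every level wedge,
\[
\int_{W_i}\pi(x)q=q_im_i=c\int_{W_i}\pi(x)p .
\]
Applying $D_{jl}$ to the two outer terms gives $p_i(b_{ij}-b_{il})=p_im_i\,D_{jl}c$, and (b) follows from (a).

Under the hypothesis of (c), the second derivative in \eqref{eq:tilt} vanishes as well. So $\int_{W_{ij}}\pi(x)f=m_i\int_{W_{ij}}f$. Exchanging $i$ and $j$ and subtracting proves (c).
\end{proof}

\begin{Lemma}\label{lem:constant}
If $a_{12}=a_{13}=a_{23}$ for every level $3$-wedge, then $c$ takes one and the same value on all level $k$-wedges with $k\le3$.
\end{Lemma}

\begin{proof}
For a fixed frame $V=(v_1,v_2,v_3)$, the level wedges form a graph over the set of $(t_1,t_2)$ for which the corresponding $2$-wedge has probability greater than $\alpha$. This set is open, and it is connected because it is stable under lowering either coordinate. By Lemma \ref{lem:identities}(a), both partial derivatives of $c$ on it vanish. So $c$ has a constant value $c_V$ on the graph.

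By passing to limits, $c=c_V$ on every level wedge whose normals belong to $V$. In particular, $c$ has the same value on any two level half-spaces with orthogonal normals. Since $n\ge3$, any two unit vectors have a common orthogonal unit vector. Thus $c$ is constant on the level half-spaces, and $c_V$ does not depend on $V$.
\end{proof}

\begin{Lemma}\label{lem:ridges}
Let $f$ be a linear combination of $p$ and $q$ whose integral vanishes on the ridge of every level $2$-wedge. Then $f(x)=0$ for $|x|>\sqrt2\rho$.
\end{Lemma}

\begin{proof}
Let $E$ be an affine subspace of codimension two whose point $z$ nearest to the origin satisfies $|z|>\sqrt2\rho$. The $2$-wedge with ridge $E$ whose normals satisfy $v_1+v_2=-\sqrt2z/|z|$ contains the ball $\{|x|<\rho\}$. The opposite wedge misses this ball. By \eqref{eq:rho}, rotating the first into the second about $E$ produces a level wedge. Hence $\int_Ef=0$.

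Now let $\Pi$ be a hyperplane at distance greater than $\sqrt2\rho$ from the origin. The restriction $f|_\Pi$ is continuous and integrable, and its integral over every hyperplane of $\Pi$ is zero. By Fubini's theorem its Fourier transform vanishes, so $f|_\Pi=0$. These hyperplanes cover $\{|x|>\sqrt2\rho\}$.
\end{proof}

The next lemma is the only place where heavy tails are used. It says that the ridges of a suitably chosen distant facet are negligible compared with the facet itself.

\begin{Lemma}\label{lem:far}
Let $\X$ be heavy-tailed in all directions, and let $W$ be a level $k$-wedge with $2\le k<n$. Put $j=k+1$. There is a sequence of level $j$-wedges converging to $W$, with $t_j\to-\infty$, along which $a_{ij}\to0$ for $i=2,\dots,k$.
\end{Lemma}

\begin{proof}
Write $G(T)=\PP[|\X|>T]$. Definition \ref{def:heavy} gives $G(T)=O(G(2T))$, so the factor $2$ in that definition may be replaced by any positive constant. Below, $K$ and $\delta$ denote positive constants independent of $T$, which may change from line to line.

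\emph{Step 1: the tail of $\Y$.} Let $u_1,u_2$ be orthonormal and let $s\ge\rho$. By \eqref{eq:rho}, there is $\tau\in[-\rho,\rho]$ such that $\{\ip{u_1}{x}\ge\tau,\ \ip{u_2}{x}\ge-s\}$ is a level wedge. Its ratio $c=q_1/p_1$ is at most
\[
\int_{\{\ip{u_1}{x}=\tau\}}q\ \Big/\int_{\{\ip{u_1}{x}=\tau,\ \ip{u_2}{x}\ge0\}}p ,
\]
which is uniformly bounded by continuity and compactness. From $q_2=cp_2$ we get
\[
\int_{\{\ip{u_2}{x}=-s,\ \ip{u_1}{x}\ge\rho\}}q\ \le\ K\int_{\{\ip{u_2}{x}=-s\}}p .
\]
Integrating over $s>T\ge\rho$ gives $Q\{\ip{u_1}{x}\ge\rho,\ \ip{u_2}{x}<-T\}\le KG(T)$. Finitely many open cones of the form $\{\ip{u_1}{x}>|x|/2,\ \ip{u_2}{x}<-|x|/2\}$ cover $\R^n\setminus\{0\}$. Hence $Q\{|x|>2T\}\le KG(T)$, and so, for large $T$,
\begin{equation}\label{eq:tailQ}
(P+Q)\{|x|>T\}\le KG(T).
\end{equation}

\emph{Step 2: the facets.} Add a unit normal $v_j\in V^\perp$ to the frame of $W$. Put $\eta=1/(4n)$, fix $0<\varepsilon<\eta$, and let $dg$ be the Haar probability on $SO(n)$. There is a neighbourhood $U\subset\{g\in SO(n):\|g-I\|<\varepsilon\}$ of the identity with the following property. For all $g\in U$ and all $s$ larger than some constant, there is a level wedge $W^{g,s}$ with normals $gv_1,\dots,gv_j$ and thresholds
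\[
(\tau(g,s),t_2,\dots,t_k,-s),\qquad|\tau(g,s)-t_1|<\varepsilon .
\]
The open cone
\[
\Gamma=\{x:\ip{v_i}{x}>2\eta|x|\text{ for }i\le k,\ \ip{v_j}{x}<-2\eta|x|\}
\]
contains $v_1+\dots+v_k-v_j$, so it is not empty. Let $T$ be large, $g\in U$, $x\in\Gamma$ and $|x|>T/\eta$. Then $\ip{gv_i}{x}>T$ for $i\le k$ and $\ip{gv_j}{x}<-T$. Thus $x$ lies on the $j$-th facet of $W^{g,s}$ for some $s>T$. By Fubini's theorem and Definition \ref{def:heavy},
\begin{equation}\label{eq:lower}
\int_U\int_T^\infty p_j(W^{g,s})\,ds\,dg\ \ge\ \PP[\X\in\Gamma,\ |\X|>T/\eta]\int_Udg\ \ge\ \delta G(T).
\end{equation}

\emph{Step 3: the ridges.} For $2\le i\le k$, the ridge $W_{ij}^{g,s}$ is contained in
\[
E(g,s)=\{x:\ip{gv_i}{x}=t_i,\ \ip{gv_j}{x}=-s\}.
\]
Let $r_\theta$ be the rotation by $\theta$ in the plane of $v_i$ and $v_j$. The map $(\theta,s)\mapsto r_\theta(t_iv_i-sv_j)$ is one-to-one on $[0,2\pi)\times(T,\infty)$, has Jacobian $s$, and takes values of norm greater than $T$. Therefore, for each $g$,
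\[
\int_0^{2\pi}\int_T^\infty s\left(\int_{E(gr_\theta,s)}(p+q)\right)ds\,d\theta\le(P+Q)\{|x|>T\}.
\]
Integrate over $g\in SO(n)$, and use the invariance of $dg$, the bound $s>T$ and \eqref{eq:tailQ}. We obtain
\begin{equation}\label{eq:upper}
\int_U\int_T^\infty\sum_{i=2}^k(p_{ij}+q_{ij})(W^{g,s})\,ds\,dg\le\frac{K}{T}\,G(T).
\end{equation}

By \eqref{eq:lower} and \eqref{eq:upper}, for every large $T$ there are $g\in U$ and $s>T$ such that $W^{g,s}$ satisfies $\sum_{i=2}^k(p_{ij}+q_{ij})\le\varepsilon p_j$. For this wedge, $|a_{ij}|\le\varepsilon(1+c)/p_i$. Now let $\varepsilon\to0$, taking $T>1/\varepsilon$ each time. The wedges converge to $W$, so $c$ and $p_2,\dots,p_k$ have finite positive limits. Hence $a_{ij}\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
It is enough to prove that
\begin{align}
a_{12}=a_{13}=a_{23}&\qquad\text{for every level $3$-wedge,}\label{eq:goal1}\\
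a_{12}=0&\qquad\text{for every level $2$-wedge.}\label{eq:goal2}
\end{align}
Indeed, \eqref{eq:goal1} and Lemma \ref{lem:constant} show that $c$ is a constant on the level wedges with $k\le3$. Then \eqref{eq:goal2} and Lemma \ref{lem:ridges} show that $q-cp$ has compact support, and Theorem \ref{thm:compact} applies.

\emph{Case (i).} For a level $4$-wedge, compute $D_{23}c$ by Lemma \ref{lem:identities}(a), once with $i=1$ and once with $i=4$. This gives
\[
a_{12}-a_{13}=a_{24}-a_{34}.
\]
Given a level $3$-wedge, take the limit of this identity along the sequence of Lemma \ref{lem:far}, which exists because $n\ge4$. We get $a_{12}=a_{13}$, and relabelling the facets gives \eqref{eq:goal1}. Given a level $2$-wedge, take the limit of $a_{12}=a_{23}$ along the sequence of level $3$-wedges from the same lemma. This gives \eqref{eq:goal2}.

\emph{Case (ii).} For a level $3$-wedge put
\[
\lambda_1=a_{12}-a_{13},\qquad\lambda_2=a_{23}-a_{12},\qquad\lambda_3=a_{13}-a_{23}.
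\]
Then $\lambda_1+\lambda_2+\lambda_3=0$. Summing Lemma \ref{lem:identities}(b) over the three cyclic permutations of the indices gives
\[
\lambda_1m_1+\lambda_2m_2+\lambda_3m_3=0 .
\]
So all the $\lambda_i$ vanish when $m_1,m_2,m_3$ are affinely independent. By density and continuity, \eqref{eq:goal1} holds.

By Lemma \ref{lem:constant}, $c$ is constant, so $f=q-cp$ has zero integral over every facet of every level $3$-wedge. Lemma \ref{lem:identities}(c) gives $a_{12}=0$ whenever $m_1\ne m_2$. By density, $a_{12}=0$ for all level $3$-wedges. Letting $t_3\to-\infty$ gives \eqref{eq:goal2}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:grid}}]
We show by downward induction on $k$ that a $k$-wedge with $P(W)=m\alpha$ and $1\le m\le2^{n-k}$ satisfies $Q(W)=m\alpha$. For $m=1$, and in particular for $k=n$, this is Lemma \ref{lem:equiv}. For $m\ge2$, a hyperplane with normal in $V^\perp$ splits $W$ into two $(k+1)$-wedges of $P$-probabilities $\lfloor m/2\rfloor\alpha$ and $\lceil m/2\rceil\alpha$. The induction hypothesis applies to both. The case $k=1$ is the first assertion.

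Apply it to $\mathbf w$ and to $-\mathbf w$. The two distribution functions agree wherever the first takes a value $m\alpha$ or $1-m\alpha$ with $m\le2^{n-1}$. If $\alpha\ge2^{-n}$, these values divide $[0,1]$ into intervals of length at most $\alpha$. Monotonicity gives the second assertion.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:elliptical}}]
Fix a $3$-wedge $W(V,t)$, and regard $V$ as an $n\times3$ matrix. On the fibre $\{x:V'x=y\}$ the density is symmetric about the point $\mu+\Sigma V(V'\Sigma V)^{-1}(y-V'\mu)$. Hence
\[
m_i=\pi\mu+\pi\Sigma V(V'\Sigma V)^{-1}(y_i-V'\mu),\qquad y_i=\frac1{p_i}\int_{W_i}(V'x)\,p(x).
\]
The $3\times3$ matrix with columns $y_i-t$ has zero diagonal and positive entries elsewhere, so its determinant is positive. The points $y_i$ are thus affinely independent. So are the $m_i$, provided that $\pi\Sigma V$ has rank three.

The Gram determinant of $\pi\Sigma V$ is a real-analytic function on the connected manifold of orthonormal $3$-frames. If it is non-zero at one frame, it is non-zero on a dense set of frames, and hence on a dense set of level wedges. Let $\sigma_1\le\dots\le\sigma_n$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $z_1,\dots,z_n$. By hypothesis, $\sigma_i\ne\sigma_{n-3+i}$ for $i=1,2,3$. Since $n\ge6$, the vectors $v_i=(z_i+z_{n-3+i})/\sqrt2$ form an orthonormal frame. For this frame the vectors
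\[
\pi\Sigma v_i=\frac{\sigma_i-\sigma_{n-3+i}}{2\sqrt2}\,(z_i-z_{n-3+i}),\qquad i=1,2,3,
\]
are linearly independent.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:generic}}]
Regularity follows from \eqref{eq:scheffe}. For a $3$-frame $V$ and $t\in\R^3$, let $W^h(V,t)$ be the unique level wedge of $p^h$ of the form $W(V,t+s(1,1,1))$. This wedge and its points $m_i$ depend continuously on $(h,V,t)$, and every level $3$-wedge arises in this way. So the set $O_{V,t}$ of those $h$ for which $m_1,m_2,m_3$ are affinely independent is open. By Baire's theorem, applied to a countable dense set of pairs $(V,t)$, it suffices to show that each $O_{V,t}$ is dense.

Fix $h$, let $W=W^h(V,t)$, and let $p_i$ and $m_i$ refer to $p^h$. Since $n-3\ge2$, there are affinely independent $d_1,d_2,d_3\in V^\perp$. Choose continuous compactly supported functions $\psi_i$ on $V^\perp$ with $\int\psi_i=0$ and $\int z\psi_i(z)\,dz=d_i$. Choose continuous compactly supported functions $\phi_i$ on $\R^3$ such that $\phi_i$ has integral $p_i$ over the $i$-th facet of the octant $V'W$ and vanishes on its other two facets. For small $\varepsilon$,
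\[
p^h(x)+\varepsilon\sum_{i=1}^3\phi_i(V'x)\,\psi_i(\pi x)
\]
is a density $p^{h_\varepsilon}$, where $h_\varepsilon\to h$ uniformly as $\varepsilon\to0$. The law of $V'\X$ is unchanged, so $W$ and the $p_i$ are unchanged. The point $m_i$ becomes $m_i+\varepsilon d_i$. These three points are affinely independent for all but finitely many $\varepsilon$, because the Gram determinant of their differences is a polynomial in $\varepsilon$ with non-zero leading coefficient.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:sharp}}]
Let $B_r$ be the closed ball of radius $r$ about the origin. Suppose first that $\alpha<2^{-n}$. Every orthant with vertex $0$ has $P_0$-probability $2^{-n}$. By continuity and compactness, there are $r,\eta>0$ such that $P_0(C)>\alpha+\eta$ for every orthant $C$ with vertex in $B_r$. The same inequality holds for every orthant that meets $B_r$, since it contains one with vertex in $B_r$.

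Suppose next that $\alpha>1/2$. An orthant $C$ that does not contain $B_r$ lies in a half-space $\{\ip{v}{x}\ge-r\}$ with $|v|=1$. For small $r,\eta>0$ this gives $P_0(C)<\alpha-\eta$.

In either case, if $\sup_A|P(A)-P_0(A)|\le\eta$, then every orthant of $P$-probability $\alpha$ misses $B_r$ or contains it. Add to $p$ any sufficiently small continuous function with support in $B_r$ and integral zero. The new density is regular, and it is $\alpha$-equivalent to $p$ by Lemma \ref{lem:equiv}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:plane}}]
Let $\Phi$ be the standard normal distribution function. Define $s_0>0$ by $\Phi(s_0)^2=1/2$, and define $\tau(s)$ for $s>0$ by $\Phi(s)\Phi(\tau(s))=1/2$. Up to an orthogonal transformation, every quadrant of probability $1/2$ is
\[
C_s=\{x:x_1\le s,\ x_2\le\tau(s)\},\qquad0<s\le s_0\le\tau(s).
\]
By Lemma \ref{lem:equiv}, it suffices to find a continuous, radial, compactly supported $f\ne0$ with $\int f=0$ and $\int_{C_s}f=0$ for all these $s$. A small multiple of $f$ can then be added to the normal density.

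Choose a smooth radial $f_0\ne0$ with compact support in $\{|x|>s_0\}$, such that $\int f_0=0$ and the smooth function $h(s)=\int_{C_s}f_0$ vanishes at $s_0$ together with its first four derivatives. This is possible because these are six linear conditions on an infinite-dimensional space. Since $\tau(s)\to\infty$ as $s\to0$, for small $s$ we have $h(s)=\int_{\{x_1\le s\}}f_0$, which is a smooth odd function of $s$. Thus $h$, restricted to $(0,s_0]$, extends to an odd $C^4$ function on $\R$ that vanishes outside $[-s_0,s_0]$.

The function $\chi(s)=h''(s)/s$ is continuous. Following Abel's inversion formula, put
\[
f_1(x)=\frac1{2\pi}\int_{\R}\chi\Big(\sqrt{|x|^2+y^2}\Big)\,dy .
\]
Then $f_1$ is continuous, radial and supported in $\{|x|\le s_0\}$. Polar coordinates give
\[
\int_{\R}f_1(s,x_2)\,dx_2=\int_{|s|}^\infty h''(r)\,dr=-h'(s).
\]
Hence $\int f_1=0$, and $\int_{C_s}f_1=\int_{\{x_1\le s\}}f_1=-h(s)$ for $0<s\le s_0$. The function $f=f_0+f_1$ is non-zero, since the two terms have disjoint supports, and it has the required properties.
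\end{proof}

\end{document}
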